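# Persistence of Excitation by Averaging: A Short Route to Learning Guarantees for Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-sample theory of bilinear system identification of Sattar et al. (2026) rests on a persistence of excitation theorem for block-dependent, heavy-tailed covariates. We give a short proof of that theorem from Jensen's inequality, the volume of an ellipsoid, and the bound $\det(I+\sum_t z_tz_t^\top)\le\prod_t(1+|z_t|^2)$. The proof uses no net, no truncation of the covariates and no concentration theorem, and it removes the logarithmic factor from the dimension term of the sample size. The same averaging step controls least-squares errors. It thereby gives self-contained proofs of all three identification theorems of that paper.

## 1 Introduction

Least squares can learn a dynamical system from one trajectory only if the covariates excite every direction. For bilinear systems the covariates are products of inputs and states, so they are dependent and may have heavy tails. The tutorial of Sattar et al. (2026), henceforth *the tutorial*, addresses this with its Theorem 4.1, a lower bound on the smallest eigenvalue of the empirical covariance under a fourth moment condition. Its learning guarantees, Theorems 5.1–5.3, are all built on that result.

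A lower bound in one fixed direction is easy. The difficulty lies in passing to all directions at once. Perturbing a direction, whether to reach a net or to smooth it, costs a multiple of the trace of the empirical covariance, and the trace has a heavy upper tail. Proofs of this type must therefore pay for that tail or truncate the data.

We perturb within an ellipsoid that is thin wherever the data are large. The cost is then a determinant, which is bounded by a product with one factor per sample. Each factor is absorbed into the scalar estimate that the fixed direction needs anyway.

Our main result is Theorem 1, which contains Theorem 4.1 of the tutorial. Its entire proof is Appendix A. Theorems 2 and 3 then recover Theorems 5.1–5.3. No result from the tutorial is used.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\lesssim$ for inequality up to a universal constant. The symbol $\operatorname{avg}_\xi$ denotes the average over the Euclidean ball $\{|\xi|\le2\}$. A random vector $X$ is $\nu^2$-subgaussian if $\mathbb E e^{b^\top X}\le e^{\nu^2|b|^2/2}$ for all $b$. For $u\in\mathbb R^{d_u}$, put $\tilde u:=(1,u)$ and $u\circ A:=A_0+\sum_{i=1}^{d_u}(u)_iA_i$.

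### 1.2 Setting

The systems we consider have $x_0=0$ and
$$
x_{t+1}=(u_t\circ A)x_t+Bu_t+w_t,\qquad y_t=(u_t\circ C)x_t+Du_t+v_t, \tag{1.1}
$$
with states, inputs and outputs of dimensions $d_x$, $d_u$ and $d_y$. There are three cases:

- **(LDS-BO)** Linear dynamics with bilinear observations: $A_i=0$ for $i\ge1$, and $D=0$.
- **(BDS-PO)** Bilinear dynamics with partial linear observations: $C_i=0$ for $i\ge1$.
- **(BDS)** Bilinear dynamics with the state observed.

**Assumption 1 (Inputs and noise).** The vectors $u_t,w_t,v_t$, $t\ge0$, are mutually independent. Each $u_t$ is uniform on the sphere of radius $\sqrt{d_u}$, and $w_t,v_t$ are zero-mean and $\sigma^2$-subgaussian.

**Assumption 2 (Stability).** For some $\kappa\ge1$ and $\rho\in(0,1)$, every product of $k$ matrices $u\circ A$ with $|u|=\sqrt{d_u}$ has norm at most $\kappa\rho^k$.

The tutorial's stability hypotheses give Assumption 2 with the same $\kappa$ and $\rho$. For $k<t$, let $\Pi_{t,k}:=(u_{t-1}\circ A)\cdots(u_{k+1}\circ A)$, with $\Pi_{t,t-1}=I$. Then
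$$
x_t=\sum_{k<t}\Pi_{t,k}(Bu_k+w_k),\qquad \|\Pi_{t,k}\|\le\kappa\rho^{t-k-1}. \tag{1.2}
$$

## 2 Averages, Ellipsoids, and Determinants

This section presents the deterministic inequality behind all of our results, together with its consequence for least squares.

### 2.1 A Mean-Value Inequality

**Lemma 1 (Ellipsoid averaging).** *Let $q(\xi)=h(\xi)-\xi^\top K\xi$, where $h:\mathbb R^d\to\mathbb R$ is convex and $K\succeq0$. Then, for every $|\xi_0|\le1$,*
$$
e^{q(\xi_0)}\le 15^d\,\det\Big(I+\frac{K}{2d}\Big)^{1/2}\operatorname{avg}_\xi e^{q(\xi)} .
$$

The proof is in Appendix A.1. The right-hand side does not involve $\xi_0$, so $\xi_0$ may be chosen after seeing the data.

### 2.2 Least-Squares Errors

A least-squares error has the form $MS^{-1}$, where $S$ is the empirical covariance and $M$ correlates the residuals with the covariates.

**Proposition 1 (Least-squares error).** *Let $M\in\mathbb R^{p\times d}$ and $0\preceq S\in\mathbb R^{d\times d}$ be random matrices. Suppose that, for some $s>0$,*
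$$
\mathbb E\exp\big(a^\top M\xi-\tfrac{s^2}{2}\,\xi^\top S\xi\big)\le1\qquad\text{for all }|a|\le1,\ \xi\in\mathbb R^d. \tag{2.1}
$$
*Fix $\mu>0$, $\delta\in(0,1)$ and $L\ge d+p+\log(1/\delta)$. Outside an event of probability at most $\delta$, the conditions $S\succeq\mu I$ and $\log\det(S/\mu)\le L$ together imply*
$$
\|MS^{-1}\|\le 6s\sqrt{L/\mu}.
$$

The proof is in Appendix B.

### 2.3 Notes

Lemma 1 is a PAC-Bayesian change of measure between two uniform laws, a case in which no entropy needs to be computed. That idea is not ours. Lee et al. (2024) use uniform laws on a set and on a shrunken copy of it. The closest precedent is Ziemann (2024), who uses data-dependent ellipsoids and their volume ratio to bound self-normalized martingales with bounded increments. Proposition 1 is a variant of the method-of-mixtures bounds of de la Peña et al. (2009) and Abbasi-Yadkori et al. (2011).

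Our contribution is to apply the ellipsoid to the lower tail of a heavy-tailed covariance and to split its determinant across the samples. We have not found this argument in the literature.

## 3 Persistence of Excitation under Four Moments

In this section we state the main result, a lower bound on the spectrum of $\sum_t\phi_t\phi_t^\top$.

### 3.1 Assumptions on the Covariates

**Definition 1 (Block-dependence).** A sequence $\{\phi_t\}$ is block-dependent with lag $\tau\ge0$ if every subfamily whose indices differ pairwise by more than $\tau$ is mutually independent.

**Assumption 3 (Covariates).** The vectors $\phi_t\in\mathbb R^d$ are block-dependent with lag $\tau$. For all $t$ and $\xi$,
$$
\mathbb E(\xi^\top\phi_t)^2=|\xi|^2,\qquad \mathbb E(\xi^\top\phi_t)^4\le\gamma|\xi|^4 .
$$

These are the tutorial's isotropy and $(4,2,\gamma)$-hypercontractivity conditions. We require neither zero means nor identical distributions.

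**Remark 1.** The tutorial words block-dependence in terms of pairs, but its proof uses mutual independence, as in Definition 1. This reading is necessary. Let $b$ be uniform on $\mathbb F_2^k$, and let $a_1,\dots,a_T$ list the nonzero vectors of $\mathbb F_2^k$. With independent standard Gaussians $g_t$, set
$$
\phi_t=\sqrt2\,\operatorname{sign}(g_t+g_{t+1})\,\mathbf 1\{a_t\cdot b=1\}.
$$
These variables are centered and isotropic with $\gamma=2$, and two of them are independent exactly when $|t-t'|>1$. Yet all of them vanish with probability $1/(T+1)$, which rules out an exponential tail.

### 3.2 The Lower Bound

**Theorem 1 (Persistence of excitation).** *Under Assumption 3, for every $T\ge1$,*
$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_{t=1}^T\phi_t\phi_t^\top\Big)<\frac T4\Big)\le15^d\exp\Big(-\frac{T}{32(\tau+1)\gamma}\Big).
$$
*In particular, the smallest eigenvalue is at least $T/4$ with probability at least $1-\delta$, provided that*
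$$
T\ge32(\tau+1)\gamma\,\big(d\log15+\log(1/\delta)\big). \tag{3.1}
$$

The proof is in Appendix A.2. Theorem 4.1 of the tutorial has the same conclusion, for $\tau\ge1$, under the condition
$$
T\gtrsim\tau\gamma\big(\log(2\tau/\delta)+d\log(1+16d/\delta)\big).
$$
With implied constant $64$, this condition implies (3.1). Hence Theorem 1 contains that theorem.

### 3.3 Notes

The tutorial follows Sattar et al. (2025). It combines a one-sided Bernstein inequality, a union bound over residue classes, Markov's inequality for the trace, and a net of mesh $\delta/(8d)$. The last two steps produce the factor $\log(1+16d/\delta)$.

For i.i.d. samples, the order $\gamma(d+\log(1/\delta))$ is already known, so the novelty of Theorem 1 lies in its proof. The earlier routes are the following.

- Oliveira (2016) smooths with a fixed Gaussian and applies the entropy variational principle. This leaves a trace term, which he handles by truncating the samples, estimating the resulting bias, and applying Bennett's inequality. Zhivotovskiy (2021) gives a dimension-free variant of the Gaussian smoothing argument.
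- Srivastava and Vershynin (2013) and Yaskov (2014) move a spectral barrier one sample at a time. This takes resolvent estimates and, for the tail bound, a martingale inequality.
- Koltchinskii and Mendelson (2015) use truncation and Vapnik–Chervonenkis theory.
- The matrix Laplace transform method (Ahlswede and Winter, 2002; Tropp, 2012) gives the order $\gamma d\log(d/\delta)$. This suffices for the tutorial's Theorem 4.1, but it relies on the Golden–Thompson inequality or on Lieb's theorem. Tropp (2025) reaches the additive order through Stahl's theorem.

Appendix A needs none of these tools. Its only estimate on a sample is a second-order Taylor bound. On the other hand, Oliveira and Yaskov also obtain the optimal rate at which the normalized eigenvalue approaches $1$, which neither the tutorial nor this paper claims. Averaging exponential moments over residue classes goes back to Hoeffding (1963).

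## 4 Identification of Bilinear Systems

We now apply Theorem 1 and Proposition 1 to the three systems of §1.2.

### 4.1 Partially Observed Systems

Fix a history length $\tau\ge2$, and let $n:=T-\tau+1$. For (LDS-BO), take
$$
\phi_t=\tilde u_t\otimes(u_{t-1},\dots,u_{t-\tau+1}),\qquad d=d_u(d_u+1)(\tau-1),\qquad\gamma=9 .
$$
For (BDS-PO), take
$$
\phi_t=\big(u_t,\ u_{t-1},\ \tilde u_{t-1}\otimes u_{t-2},\ \dots,\ \tilde u_{t-1}\otimes\cdots\otimes\tilde u_{t-\tau+2}\otimes u_{t-\tau+1}\big),
$$
with $d=(d_u+1)^{\tau-1}+d_u-1$ and $\gamma=3^\tau$. In both cases, the matrix $G$ of Markov-like parameters is determined by
$$
G\phi_t=Du_t+\sum_{k=t-\tau+1}^{t-1}(u_t\circ C)\Pi_{t,k}Bu_k. \tag{4.1}
$$
Let $\widehat G$ be the least-squares estimate obtained by regressing $y_t$ on $\phi_t$ for $\tau\le t\le T$. Put
$$
\beta:=\max_{t\le T}\|u_t\circ C\|,\qquad\bar\beta:=\max_{|u|=\sqrt{d_u}}\|u\circ C\| .
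$$

**Theorem 2 (Learning from partial observations).** *Suppose that Assumptions 1 and 2 hold and that $n\ge32\tau\gamma(3d+\log(3/\delta))$. With probability at least $1-\delta$,*
$$
\|\widehat G-G\|\le12\Big(\sigma+\frac{\kappa\big(\sigma\beta+\rho^{\tau-1}\bar\beta\|B\|\big)}{1-\rho}\Big)\sqrt{\frac{2d+d_y+\log(3/\delta)}{n}},
$$
*and, on the same event, $\bar\beta\le2\sqrt d\,\beta$.*

The proof is in Appendix C.1. Substituting $2\sqrt d\,\beta$ for $\bar\beta$ gives the bounds in Theorems 5.1 and 5.3 of the tutorial, here under weaker sample size conditions. For (BDS-PO) we have $\bar\beta=\beta=\|C_0\|$, so the factor $\sqrt d$ in the tutorial's bias term is not needed.

### 4.2 Fully Observed Systems

For (BDS) we have $x_{t+1}=G\phi_t+w_t$, where
$$
G=[B\ \ A_0\ \cdots\ A_{d_u}],\qquad\phi_t=(u_t,\ \tilde u_t\otimes x_t),\qquad d=d_u+(d_u+1)d_x .
$$
Let $\widehat G$ be the least-squares estimate over $1\le t\le T$, and assume that $\mathbb Ew_tw_t^\top=\sigma^2I$. The states have mean zero, and their covariances satisfy
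$$
\Gamma_x^{(0)}=0,\qquad\Gamma_x^{(t+1)}=\sum_{i=0}^{d_u}A_i\Gamma_x^{(t)}A_i^\top+BB^\top+\sigma^2I. \tag{4.2}
$$
By induction they are nondecreasing in $t$. The same therefore holds for $\Gamma_\phi^{(t)}:=\mathbb E\phi_t\phi_t^\top=\operatorname{diag}(I,\ I\otimes\Gamma_x^{(t)})$. For an integer $\tau\ge1$, set
$$
\lambda_x:=\lambda_{\min}(\Gamma_x^{(\tau)}),\quad\lambda:=1\wedge\lambda_x,\quad\nu^2:=\sigma^2+\|B\|^2,\quad\bar\gamma:=\Big(1+\frac{\kappa^2(\sigma+\|B\|)^2}{(1-\rho)^2\lambda_x}\Big)^2 .
$$

**Theorem 3 (Learning from state observations).** *Suppose that Assumptions 1 and 2 hold, that $\mathbb Ew_tw_t^\top=\sigma^2I$, and that*
$$
\tau\ge\frac1{1-\rho}\log\frac{60\kappa\nu\sqrt{(d_u+1)d_x}}{(1-\rho)\sqrt\lambda},\qquad T\gtrsim\tau\bar\gamma\big(d+\log(1/\delta)\big). \tag{4.3}
$$
*With probability at least $1-\delta$,*
$$
\|\widehat G-G\|\lesssim\sigma\sqrt{\frac{d\log(2/\delta)+\log\det\big(\Gamma_\phi^{(T)}/\lambda\big)}{\lambda T}} .
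$$

The proof is in Appendix C.2. Since $\lambda=\lambda_{\min}(\Gamma_\phi^{(\tau)})$, this gives Theorem 5.2 of the tutorial. That statement leaves the window $\tau$ implicit. Up to a constant, (4.3) asks no more of $\tau$ than the tutorial's Proposition A.2, and it does not involve $T$ or $\delta$.

### 4.3 Notes

Two ideas come from earlier work and also appear in the tutorial. The bias is a martingale in reversed time (Sattar et al., 2025), and restarting a stable system produces block-dependent states (Sattar and Oymak, 2022). The simplification here is that both noise and bias satisfy (2.1), so one proposition replaces the separate covering, Azuma and self-normalized arguments. The tensorization in Appendix D is the classical argument of Bonami (1970).

## 5 Conclusion

One average over a data-dependent ellipsoid proves persistence of excitation under four moments, and it also bounds the least-squares error. Heavy tails need no separate treatment, because they enter only through a determinant that is controlled sample by sample.

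## A Proof of the Persistence of Excitation Result

### A.1 Proof of Lemma 1

Let $V:=I+K/(2d)$, and let $\zeta$ be uniform on the ellipsoid $\{\zeta^\top V\zeta\le1\}$. Then $\mathbb E\zeta=0$, $|\zeta|\le1$ and $\zeta^\top K\zeta\le2d$. Since $h$ is convex, $\mathbb Eq(\xi_0+\zeta)\ge q(\xi_0)-2d$.

The point $\xi_0+\zeta$ is uniform on a subset of $\{|\xi|\le2\}$ of relative volume $2^{-d}(\det V)^{-1/2}$. By Jensen's inequality,
$$
e^{q(\xi_0)-2d}\le\mathbb Ee^{q(\xi_0+\zeta)}\le2^d(\det V)^{1/2}\operatorname{avg}_\xi e^{q(\xi)} .
$$
Finally, $2e^2<15$. ∎

### A.2 Proof of Theorem 1

Set $\theta:=1/(8\gamma)$.

**Step 1) Independent samples.** Let $S=\sum_t\phi_t\phi_t^\top$ be a sum over $n$ independent covariates. Apply Lemma 1 to $q(\xi)=\frac34\theta n|\xi|^2-\theta\,\xi^\top S\xi$, with $\xi_0$ a unit eigenvector for $\lambda_{\min}(S)$.

If $V\succeq I$, then $\det(V+zz^\top)=(1+z^\top V^{-1}z)\det V\le(1+|z|^2)\det V$. Using this once for each sample, we obtain
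$$
e^{\theta(3n/4-\lambda_{\min}(S))}\le15^d\operatorname{avg}_\xi\prod_t\Big[e^{3\theta|\xi|^2/4}\,e^{-\theta(\xi^\top\phi_t)^2}\sqrt{1+\tfrac{\theta}{2d}|\phi_t|^2}\,\Big]. \tag{A.1}
$$
For $a,b\ge0$ we have $e^{-a}\sqrt{1+b}\le e^{-a}+\frac b2\le1-a+\frac{a^2}2+\frac b2$. Since $\mathbb E|\phi_t|^2=d$, it follows that for $|\xi|\le2$,
$$
\mathbb E\Big[e^{-\theta(\xi^\top\phi_t)^2}\sqrt{1+\tfrac{\theta}{2d}|\phi_t|^2}\,\Big]\le1-\theta|\xi|^2+\frac{\theta^2\gamma}{2}|\xi|^4+\frac\theta4\le e^{-3\theta|\xi|^2/4+\theta/4}.
$$
Thus the factors in (A.1), which are independent, each have mean at most $e^{\theta/4}$. Taking expectations gives
$$
\mathbb E\,e^{\theta(n/2-\lambda_{\min}(S))}\le15^d. \tag{A.2}
$$

**Step 2) Blocking.** Now let $S=\sum_{t=1}^T\phi_t\phi_t^\top$. Split the indices into residue classes modulo $m:=\tau+1$, with sizes $n_j$ and partial sums $S_j$. Each class satisfies (A.2), and $\lambda_{\min}(S)\ge\sum_j\lambda_{\min}(S_j)$. By convexity of the exponential,
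$$
\mathbb E\,e^{\theta(T/2-\lambda_{\min}(S))/m}\le\frac1m\sum_{j=1}^m\mathbb E\,e^{\theta(n_j/2-\lambda_{\min}(S_j))}\le15^d .
$$
Markov's inequality gives $\mathbb P(\lambda_{\min}(S)<T/4)\le15^de^{-\theta T/(4m)}$, as claimed. ∎

## B Proof of Proposition 1

After dividing $M$ by $s$, we may assume that $s=1$. Put
$$
r:=\sqrt{L/\mu},\qquad q(a,\xi):=r\,a^\top M\xi-2r^2\xi^\top S\xi,\qquad Z:=\operatorname{avg}_a\operatorname{avg}_\xi e^{q(a,\xi)} .
$$
Hypothesis (2.1) at the point $(a/2,2r\xi)$ gives $\mathbb EZ\le1$. Hence $Z\le1/\delta$ outside an event of probability at most $\delta$.

Suppose that $Z\le1/\delta$ and that $S$ satisfies the two stated conditions. Then $I+r^2S/d\preceq(1+L/d)S/\mu$, so $\log\det(I+r^2S/d)\le2L$. Apply Lemma 1 in $\xi$ with $K=2r^2S$, and then in $a$ with $K=0$. For all unit vectors $a$ and $\xi$, this gives
$$
q(a,\xi)\le3(d+p)+L+\log(1/\delta)\le4L .
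$$
Let $\Delta:=MS^{-1}$, and choose unit singular vectors with $a^\top\Delta=\|\Delta\|\xi^\top$. Then
$$
q(a,\xi)=r(\|\Delta\|-2r)\,\xi^\top S\xi .
$$
If $\|\Delta\|>6r$, this exceeds $4r^2\mu=4L$, which is a contradiction. ∎

## C Proofs of the Identification Results

We use Young's inequality in the following form: convolution with $(\rho^j)_{j\ge\ell}$ has norm at most $\rho^\ell/(1-\rho)$ on square-summable sequences. For a random vector $X$, write $[X]:=\sup_{|b|=1}(\mathbb E(b^\top X)^4)^{1/4}$. The properties of $[X]$ that we need are collected in Lemma 2 of Appendix D.

### C.1 Proof of Theorem 2

Let $S:=\sum_{t=\tau}^T\phi_t\phi_t^\top$.

**Step 1) Excitation.** Each $\phi_t$ is a function of $u_{t-\tau+1},\dots,u_t$, so the sequence is block-dependent with lag $\tau-1$. For (LDS-BO), $\phi_t$ is a Kronecker product of two independent isotropic vectors. For (BDS-PO), it consists of distinct coordinates of $\tilde u_t\otimes\cdots\otimes\tilde u_{t-\tau+1}$. In both cases $\phi_t$ is isotropic, and Lemma 2 gives $[\phi_t]^4\le\gamma$.

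By Theorem 1, $S\succeq(n/4)I$ with probability at least $1-\delta/3$. Moreover, $|\phi_t|^2=d$ identically, so the AM–GM inequality gives $\log\det(4S/n)\le d\log4\le2d$.

**Step 2) Noise.** By (1.2) and (4.1), $y_t-G\phi_t=\eta_t+z_t$, where
$$
\eta_t:=v_t+\sum_{k<t}(u_t\circ C)\Pi_{t,k}w_k,\qquad z_t:=\sum_{k\le t-\tau}(u_t\circ C)\Pi_{t,k}Bu_k .
$$
Put $M_\eta:=\sum_{t=\tau}^T\eta_t\phi_t^\top$ and $M_z:=\sum_{t=\tau}^Tz_t\phi_t^\top$. Fix $|a|\le1$ and $\xi\in\mathbb R^d$. Let $c_t:=\xi^\top\phi_t$ for $\tau\le t\le T$, and $c_t:=0$ otherwise, so that $\sum_tc_t^2=\xi^\top S\xi$. Then
$$
a^\top M_\eta\xi=\sum_tc_t\,a^\top v_t+\sum_kg_k^\top w_k,\qquad g_k:=\sum_{t>k}c_t\,\Pi_{t,k}^\top(u_t\circ C)^\top a .
$$
Young's inequality gives $\sum_k|g_k|^2\le\big(\frac{\kappa\beta}{1-\rho}\big)^2\xi^\top S\xi$. Given the inputs, the quantities $c_t$, $g_k$, $\beta$ and $S$ are constants. Therefore $M_\eta$ satisfies (2.1) conditionally on the inputs, with
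$$
s_\eta:=\sigma\Big(1+\frac{\kappa\beta}{1-\rho}\Big).
$$

**Step 3) Bias.** In the same way,
$$
a^\top M_z\xi=\sum_kf_k^\top u_k,\qquad f_k:=\sum_{t\ge k+\tau}c_t\,B^\top\Pi_{t,k}^\top(u_t\circ C)^\top a .
$$
Young's inequality gives $\sum_k|f_k|^2\le s_z^2\,\xi^\top S\xi$, where
$$
s_z:=\frac{\kappa\rho^{\tau-1}\bar\beta\|B\|}{1-\rho}.
$$
The vector $f_k$ depends only on $u_{k+1},\dots,u_T$, and $u_k$ is $1$-subgaussian. Integrating out $u_0,u_1,\dots$ in this order yields
$$
\mathbb E\exp\sum_k\big(f_k^\top u_k-\tfrac12|f_k|^2\big)\le1 .
$$
Hence $M_z$ satisfies (2.1) with $s=s_z$. (If $s_z=0$, then $M_z=0$.)

**Step 4) Conclusion.** On the event of Step 1, $\widehat G-G=M_\eta S^{-1}+M_zS^{-1}$. Apply Proposition 1 to each term, conditionally on the inputs for the first. Use failure probability $\delta/3$, $\mu=n/4$ and $L=2d+d_y+\log(3/\delta)$. This gives $\|\widehat G-G\|\le12(s_\eta+s_z)\sqrt{L/n}$, which is the stated bound.

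It remains to compare $\bar\beta$ with $\beta$ for (LDS-BO). Given unit vectors $a$ and $a'$, let $b:=(a^\top C_ia')_{i=0}^{d_u}$, so that $b^\top\tilde u=a^\top(u\circ C)a'$. Test $S\succeq(n/4)I$ on the vectors $b\otimes e_j$ for $1\le j\le d_u$, and sum over $j$:
$$
\tfrac14nd_u|b|^2\le\sum_{t=\tau}^T(b^\top\tilde u_t)^2|u_{t-1}|^2\le nd_u\beta^2 .
$$
Thus $|b|\le2\beta$, and $\bar\beta\le2\sqrt{d_u+1}\,\beta\le2\sqrt d\,\beta$. ∎

### C.2 Proof of Theorem 3

Let $S:=\sum_{t=1}^T\phi_t\phi_t^\top$. We exclude four events, each of probability at most $\delta/4$. By (4.3), we may assume that $T\ge2\tau$ and $T\ge\log(4/\delta)$.

**Step 1) Restarted states.** For $t\ge\tau$, put
$$
x_t':=\sum_{k=t-\tau}^{t-1}\Pi_{t,k}(Bu_k+w_k),\qquad\phi_t':=(u_t,\ \tilde u_t\otimes x_t').
$$
The vector $x_t'$ is the state reached from zero in $\tau$ steps, so it has mean zero and covariance $\Gamma_x^{(\tau)}$. Hence the vectors $\psi_t:=(\Gamma_\phi^{(\tau)})^{-1/2}\phi_t'$ are isotropic. They are also block-dependent with lag $\tau$.

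The vector $Bu_k+w_k$ is $\nu^2$-subgaussian and independent of $\Pi_{t,k}$. Lemma 2 and Minkowski's inequality therefore give $[x_t']\le2\kappa\nu/(1-\rho)$, and then
$$
[\psi_t]\le3^{1/4}\big(1+\lambda_x^{-1/2}[x_t']\big)\le(243\,\bar\gamma)^{1/4}.
$$
By Theorem 1, outside a first exceptional event, $\sum_{t=\tau}^T\phi_t'\phi_t'^\top\succeq(\lambda T/8)I$.

**Step 2) Removing the restart.** The stacked vector $W:=(Bu_k+w_k)_{0\le k<T}$ is $\nu^2$-subgaussian in $\mathbb R^{Td_x}$. Apply Proposition 1 with $M=W$ and the scalars $S=\mu=1$. Outside a second event,
$$
|W|^2\le36\nu^2\big(Td_x+1+\log(4/\delta)\big)\le108\,\nu^2Td_x .
$$
We have $x_t-x_t'=\sum_{k<t-\tau}\Pi_{t,k}(Bu_k+w_k)$ and $\rho^\tau\le e^{-(1-\rho)\tau}$. Young's inequality and (4.3) then give
$$
\sum_{t=\tau}^T|\phi_t-\phi_t'|^2\le(d_u+1)\frac{\kappa^2\rho^{2\tau}}{(1-\rho)^2}|W|^2\le\frac{\lambda T}{32}.
$$
For unit $\xi$, we have $(\xi^\top\phi_t)^2\ge\frac12(\xi^\top\phi_t')^2-|\phi_t-\phi_t'|^2$. Summing over $t$ shows that $S\succeq\mu I$ with $\mu:=\lambda T/32$.

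**Step 3) Conclusion.** Let $\Gamma:=\Gamma_\phi^{(T)}\succeq\lambda I$. Since $\Gamma_\phi^{(t)}\preceq\Gamma$ for $t\le T$, we have $\mathbb E\operatorname{tr}(\Gamma^{-1}S)\le dT$. By the Markov and AM–GM inequalities, outside a third event,
$$
\log\det(S/\mu)\le L_0:=\log\det(\Gamma/\lambda)+d\log(128/\delta).
$$
Finally, $\widehat G-G=MS^{-1}$ with $M:=\sum_{t=1}^Tw_t\phi_t^\top$. Integrating out $w_T,w_{T-1},\dots$ in this order gives (2.1) with $s=\sigma$. Apply Proposition 1 with $L=L_0+d+d_x+\log(4/\delta)$. Outside a fourth event, $\|\widehat G-G\|\le6\sigma\sqrt{32L/(\lambda T)}$, which is the stated bound. ∎

## D Supporting Lemma

**Lemma 2 (Fourth moments).**

1. *If $X$ and $Y$ are independent, then $[X\otimes Y]\le[X][Y]$.*
2. *Each $u_t$ is isotropic and $1$-subgaussian. Moreover, $[\tilde u_t]^4\le3$ and $[(u_{t-1},\dots,u_{t-k})]^4\le3$ for all $k$.*
3. *If $X$ is $\nu^2$-subgaussian, then $[X]\le2\nu$.*

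*Proof.* (1) Let $H$ be a matrix with columns $h_j$. Conditioning on $X$ and then applying Minkowski's inequality gives
$$
\mathbb E(X^\top HY)^4\le[Y]^4\,\mathbb E\Big(\sum_j(h_j^\top X)^2\Big)^2\le[Y]^4[X]^4\Big(\sum_j|h_j|^2\Big)^2 .
$$

(2) Isotropy follows from rotation invariance. A standard Gaussian vector has the law of $Ru_t$, where $R\ge0$ is independent of $u_t$ and $\mathbb ER^2=1$. Since $\mathbb ER^{2k}\ge1$, the even moments of $b^\top u_t$ are at most those of a Gaussian with the same variance, and the odd moments vanish. The claims follow by expanding the exponential, or the fourth power, and comparing term by term with the Gaussian case.

(3) For unit $b$, we have $\mathbb P(|b^\top X|>r)\le2e^{-r^2/(2\nu^2)}$. Integrating against $4r^3\,dr$ gives $\mathbb E(b^\top X)^4\le16\nu^4$. ∎
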